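\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\begin{center}
{\bf\Large A Short Derivation of the Bias Corrected Average}\\[2mm]
{\bf\Large for Measurements with Asymmetric Errors}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\begin{center}{\bf Abstract}\end{center}
Schmelling's results for the bias, the variance and the $\chi^2$ of a
weighted average with asymmetric errors are derived from three rules for
expectation values. The bias correction is a divergence of the weights, and
for this reason their higher derivatives drop out of the variance. All terms
of the original expressions are recovered, and the remainders are bounded
rigorously.
\end{quote}

\section{Introduction}
Independent results for the same quantity are commonly averaged with inverse
variance weights. When the quoted errors are asymmetric, the estimated
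variance of a result fluctuates together with its central value. The weights
are then correlated with the data, and the average is biased.

This problem was solved by Schmelling \cite[section 4.2]{sch} as an expansion
in the asymmetry $\gamma$ of the errors. His main result gives a corrected
average with a residual bias of $O(\gamma^3)$. It also gives, up to
$O(\gamma^4)$, the variance of that average, an unbiased estimate of the
variance, and the expectation value of $\chi^2$. The derivation expands each
statistic separately. It rests on twelve auxiliary expectation values, three
of which need partial derivatives up to fourth order. Kulinskaya, Dollinger
and Bj{\o}rkest{\o}l \cite{kdb} use a fourth order expansion of the same kind
for $\chi^2$ with more general weights. The result is discussed in the review
\cite{bbv}, but no shorter derivation appears to have been published.

The proof given here expands only once, for an arbitrary function of the
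estimated variances. Such expansions were used by Meier \cite{mei} for weights
which are independent of the data. With correlated weights the outcome can be
arranged to resemble Stein's integration by parts formula \cite{ste} and its
extension to exponential families \cite{hud}. The variance then simplifies by
the same cancellation as in the second order Stein formula of Bellec and Zhang
\cite{bz}, which is also known as the Skorokhod isometry. These ideas are
borrowed, but no result of the cited papers is assumed.

Section~2 collects the algebra of the weights. Section~3 contains the
expansion and the proof of the complete result. Section~4 shows that the same
argument covers independent systematic errors. The scaling prescription for
hidden correlations in \cite{sch} is a separate matter and is not considered.

\section{Weighted Averages}
For positive variances $C_1,\ldots,C_n$ define
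\begin{equation}\label{def}
 V=\Big(\sum_k\frac{1}{C_k}\Big)^{-1},\qquad
 w_k=\frac{V}{C_k},\qquad
 P_{kl}=\frac{\delta_{kl}-w_l}{C_k}=P_{lk}.
\end{equation}
Numbers $x_k$ have the weighted average $\bar x=\sum_k w_kx_k$. Since
$\sum_k(x_k-\bar x)/C_k=0$, their $\chi^2$ is
\begin{equation}\label{form}
 \sum_k\frac{(x_k-\bar x)^2}{C_k}=\sum_k\frac{x_k(x_k-\bar x)}{C_k}
 =\sum_{k,l}P_{kl}\,x_kx_l .
\end{equation}
The definitions imply the sum rules
\begin{equation}\label{sum}
 \sum_k w_k=1,\qquad \sum_k C_kw_k^2=V,\qquad \sum_k C_kP_{kk}=n-1 .
\end{equation}

Now let $\gamma_1,\ldots,\gamma_n$ be constants, and put
\[
 \partial_k=\frac{\partial}{\partial C_k},\qquad
 D_k=\gamma_kC_k\,\partial_k,\qquad g_k=\gamma_k(1-w_k).
\]
The operators $D_k$ commute and obey the product rule. Differentiating the
three expressions (\ref{def}) in turn gives
\begin{equation}\label{der}
 \partial_kV=w_k^2,\qquad D_lw_k=-\gamma_lVP_{kl},\qquad
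 D_kP_{kl}=-g_kP_{kl}.
\end{equation}
All results will be expressed through $V$ and the four quantities
\begin{align}
 b&=-\sum_kD_kw_k=\sum_kg_kw_k, \label{b}\\
 h&=-\tfrac12\sum_k\gamma_kD_k(w_k^2)=\sum_k\gamma_kg_kw_k^2, \label{h}\\
 q&=\sum_{k,l}(D_kw_l)(D_lw_k)=V^2\sum_{k,l}\gamma_k\gamma_lP_{kl}^2,
    \label{q}\\
 r&=\sum_kg_k^2w_k . \label{r}
\end{align}

Up to its sign, $b$ is the divergence of the weights. With
$u=\sum_kw_kD_kb$, the product rule therefore yields
\[
 \sum_{k,l}D_kD_l(w_kw_l)=q+b^2-2u
 \qquad\mbox{and}\qquad
 \sum_kD_k(w_kb)=u-b^2 .
\]
The second derivatives of the weights are all contained in $u$. They never
have to be evaluated, because only the following combination will occur:
\begin{equation}\label{cancel}
 \sum_{k,l}D_kD_l(w_kw_l)+2\sum_kD_k(w_kb)+b^2=q .
\end{equation}

\section{Statistical Errors}

\subsection{The Model for Asymmetric Errors}
In the model of \cite{sch} a measurement deviates from its mean by a Gaussian
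amount $y$ with known variance $\sigma^2$. The estimate of the parameter $\mu$
is $\mu_{ml}=\mu+\alpha y+\beta y^2$. Shifting $y$ by $\pm\sigma$ gives the
errors $\sigma_\pm=\alpha\sigma+2\beta\sigma y\pm\beta\sigma^2$. The inputs to
the average are
\[
 \hat\mu=\mu_{ml}-\frac{\sigma_+-\sigma_-}{2},\quad
 \hat C=\frac{(\sigma_++\sigma_-)^2}{4}-\frac{(\sigma_+-\sigma_-)^2}{2},\quad
 \gamma=2(\sigma_+-\sigma_-).
\]
Note that $\gamma=4\beta\sigma^2$ does not fluctuate. With $a=\alpha\sigma$
and the standard normal variable $\xi=y/\sigma$, substitution gives
\begin{equation}\label{model}
 d=\hat\mu-\mu=a\xi+\frac{\gamma}{4}(\xi^2-1),\qquad
 \hat C=C+\gamma d,\qquad C=a^2+\frac{\gamma^2}{8}.
\end{equation}
The deviation $d$ changes sign under $(\xi,\gamma)\to(-\xi,-\gamma)$. Its odd
moments are thus odd polynomials in $\gamma$, and its even moments are even
ones. Using $\av{\xi^2}=1$ and $\av{\xi^4}=3$ one finds
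\begin{equation}\label{mom}
 \av{d}=0,\quad \av{d^2}=C,\quad
 \av{d^3}=\tfrac32\gamma C+O(\gamma^3),\quad
 \av{d^4}=3C^2+O(\gamma^2).
\end{equation}

From now on $n$ independent measurements of this type are considered, each
with its own $C_k$ and $\gamma_k$. The symbol $O(\gamma^p)$ denotes a term
bounded by a constant times $\max_k|\gamma_k|^p$, as the asymmetries tend to
zero at fixed $n$ and $C_k$.

One point needs care. Far in the tails $\hat C_k$ becomes negative, and the
average need not have an expectation value at all (see the appendix). In
\cite{sch} expectation values are taken term by term in a Taylor series. To
turn them into convergent integrals, fix any $c$ with $0<c<\min_kC_k$ and use
\begin{equation}\label{cut}
 \hat C_k=\max(C_k+\gamma_kd_k,\;c).
\end{equation}
This cutoff acts only if $|\xi_k|$ is at least of order $1/|\gamma_k|$. It
changes no Taylor coefficient, so the results below also hold term by term
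for the model without a cutoff. Only the constants in the remainders depend
on $c$.

\subsection{Three Rules for Expectation Values}
Let $f$ be a smooth function of $n$ positive variances which is polynomially
bounded on $[c,\infty)^n$. This includes $V$, $w_k$, $P_{kl}$ and their
products. Its value at the estimated variances is written $\hat f$, while
symbols without a hat refer to the true variances. Then
\begin{align}
 \av{\hat f}&=f+\tfrac12\sum_i\gamma_iD_i\partial_if+O(\gamma^4),
    \label{r0}\\
 \av{d_k\hat f}&=D_kf+O(\gamma^3), \label{r1}\\
 \av{d_kd_l\hat f}&=D_kD_lf
    +\delta_{kl}\Big(\av{\hat C_k\hat f}-\tfrac12\gamma_kD_kf\Big)
    +O(\gamma^4). \label{r2}
\end{align}

For the proof, regard $\hat f$ as a function of the variables
$t_i=\gamma_id_i$ and write
\[
 \hat f=f+\sum_it_i\,\partial_if
 +\tfrac12\sum_{i,j}t_it_j\,\partial_i\partial_jf+p_3(t)+R(t),
\]
where $p_3$ is the cubic Taylor term. As $\hat f$ is smooth near $t=0$ and
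polynomially bounded everywhere, there are constants $K$ and $N\ge4$ with
$|R(t)|\le K(|t|^4+|t|^N)$ for all $t$. Every absolute moment of the $d_i$
stays bounded, so $R$ contributes $O(\gamma^4)$ to each rule. A product of an
odd number of factors $d_i$ has an expectation value of $O(\gamma)$. Hence
$p_3$ contributes $O(\gamma^4)$ to (\ref{r0}) and (\ref{r2}), and the
quadratic and cubic terms contribute $O(\gamma^3)$ to (\ref{r1}). The first
two rules now follow from $\av{d_i}=0$ and $\av{d_id_j}=C_i\delta_{ij}$.

For the third rule, independence and (\ref{mom}) give
\begin{align*}
 \av{d_id_kd_l}&=\tfrac32\gamma_kC_k\,\delta_{ik}\delta_{kl}+O(\gamma^3),\\
 \av{d_id_jd_kd_l}&=C_iC_k\,\delta_{ij}\delta_{kl}
   +C_kC_l(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+O(\gamma^2),
\end{align*}
and therefore
\[
 \av{d_kd_l\hat f}=\gamma_k\gamma_lC_kC_l\,\partial_k\partial_lf
 +\delta_{kl}\Big(C_k\av{\hat f}+\tfrac32\gamma_kD_kf\Big)+O(\gamma^4).
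\]
The first term equals $D_kD_lf-\delta_{kl}\gamma_kD_kf$. Rule (\ref{r0}),
applied to $C_kf$, shows that
$C_k\av{\hat f}=\av{\hat C_k\hat f}-\gamma_kD_kf+O(\gamma^4)$. The coefficient
of $\delta_{kl}\gamma_kD_kf$ thus becomes $\frac32-1-1=-\frac12$, which proves
(\ref{r2}).

By linearity the rules extend to functions such as $b$, $h$ and $q$, which
contain explicit factors $\gamma_k$. Each such factor raises the order of the
remainder by one.

\subsection{Bias, Variance and $\chi^2$ of the Average}
The plain and the corrected average are defined by
\[
 \bar\mu=\sum_k\hat w_k\hat\mu_k=\mu+\sum_kd_k\hat w_k
 \qquad\mbox{and}\qquad \bar\mu_c=\bar\mu+\hat b .
\]
Rule (\ref{r1}) gives $\sum_k\av{d_k\hat w_k}=-b+O(\gamma^3)$, and rule
(\ref{r0}) gives $\av{\hat b}=b+O(\gamma^3)$. This settles the bias:
\begin{equation}\label{bias}
 \boxed{\;\av{\bar\mu}=\mu-b+O(\gamma^3),\qquad
 \av{\bar\mu_c}=\mu+O(\gamma^3).\;}
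\end{equation}

Next consider the usual variance estimate $\hat V$. Since $\partial_kV=w_k^2$,
rule (\ref{r0}) reads
\begin{equation}\label{naive}
 \av{\hat V}=V-h+O(\gamma^4).
\end{equation}
The actual variance is obtained from
\[
 (\bar\mu_c-\mu)^2=\sum_{k,l}d_kd_l\,\hat w_k\hat w_l
 +2\sum_kd_k\,\hat w_k\hat b+\hat b^2
\]
by applying (\ref{r2}), (\ref{r1}) and (\ref{r0}) to the three terms. Each
remainder is $O(\gamma^4)$. By (\ref{sum}) and (\ref{h}), the part of
(\ref{r2}) proportional to $\delta_{kl}$ sums to $\av{\hat V}+h$, which
is $V+O(\gamma^4)$ by (\ref{naive}). The other contributions form exactly the
left hand side of (\ref{cancel}) and add up to $q$. As the squared bias is
$O(\gamma^6)$, the variance of the corrected average is
\begin{equation}\label{var}
 \boxed{\;C(\bar\mu_c)=V+q+O(\gamma^4).\;}
\end{equation}
Both $h$ and $q$ carry two factors $\gamma$, so rule (\ref{r0}) gives
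$\av{\hat h+\hat q}=h+q+O(\gamma^4)$. Together with (\ref{naive}) this
provides an error estimate in terms of observed quantities:
\begin{equation}\label{est}
 \boxed{\;\av{\hat V+\hat h+\hat q}=C(\bar\mu_c)+O(\gamma^4).\;}
\end{equation}

It remains to treat $\chi^2=\sum_k(\hat\mu_k-\bar\mu)^2/\hat C_k$, which by
(\ref{form}) equals $\sum_{k,l}d_kd_l\hat P_{kl}$. Equation (\ref{der}) and
the symmetry of $P$ give $D_lg_k=\gamma_k\gamma_lVP_{kl}$ and
$D_lP_{kl}=-g_lP_{kl}$, and hence
\[
 D_kD_lP_{kl}=-D_l(g_kP_{kl})=g_kg_lP_{kl}-\gamma_k\gamma_lVP_{kl}^2 .
\]
Rule (\ref{r2}) and the last sum rule in (\ref{sum}) then yield
\[
 \av{\chi^2}=\sum_{k,l}g_kg_lP_{kl}-\frac qV+(n-1)
 +\tfrac12\sum_k\gamma_kg_kP_{kk}+O(\gamma^4).
\]
Because $VP_{kl}=w_k\delta_{kl}-w_kw_l$, the two sums are $(r-b^2)/V$ and
$r/V$. The result is
\begin{equation}\label{chi}
 \boxed{\;\av{\chi^2}=n-1+\frac1V\Big(\frac32\,r-b^2-q\Big)+O(\gamma^4).\;}
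\end{equation}

The four boxed statements constitute the main result of \cite{sch}, and the
proof is complete. For comparison, let $S_{jm}=\sum_k\gamma_k^j/C_k^m$ and
$T_{jm}=\hat S_{jm}$. Then $V=1/S_{01}$ and
$\sum_k\gamma_k^jw_k^m=S_{jm}/S_{01}^m$, so that (\ref{b})--(\ref{r}) become
\begin{align*}
 b&=\frac{S_{11}}{S_{01}}-\frac{S_{12}}{S_{01}^2}, &
 q&=\frac{S_{22}}{S_{01}^2}-\frac{2S_{23}}{S_{01}^3}
    +\frac{S_{12}^2}{S_{01}^4},\\
 h&=\frac{S_{22}}{S_{01}^2}-\frac{S_{23}}{S_{01}^3}, &
 r&=\frac{S_{21}}{S_{01}}-\frac{2S_{22}}{S_{01}^2}+\frac{S_{23}}{S_{01}^3}.
\end{align*}
With these values (\ref{bias}) and (\ref{var}) take their original form, as do
the corrected average, its variance estimate and the expected $\chi^2$:
\begin{align*}
 \bar\mu_c&=\bar\mu+\frac{T_{11}}{T_{01}}-\frac{T_{12}}{T_{01}^2},\\
 \hat V+\hat h+\hat q&=\frac1{T_{01}}+\frac{2T_{22}}{T_{01}^2}
    -\frac{3T_{23}}{T_{01}^3}+\frac{T_{12}^2}{T_{01}^4},\\
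 \av{\chi^2}&=n-1+\frac32S_{21}-\frac{S_{11}^2+4S_{22}}{S_{01}}\\
  &\qquad+\frac{4S_{11}S_{12}+7S_{23}}{2S_{01}^2}
    -\frac{2S_{12}^2}{S_{01}^3}+O(\gamma^4).
\end{align*}

\subsection{A Numerical Example}
If all measurements have the same $C$ and $\gamma$, then $w_k=1/n$ and
\[
 V=\frac Cn,\qquad b=\gamma\,\frac{n-1}{n},\qquad
 h=q=\gamma^2\,\frac{n-1}{n^2},\qquad r=b^2 .
\]
The case simulated in \cite{sch} has $n=10$, $C=50.5$ and $\gamma=2$. To the
order considered, the bias is $-1.8$ and $\av{\chi^2}=9.25$, in agreement with
the values quoted there. The corrected average has the variance $V+q=5.41$,
whereas the usual estimate has the expectation value $V-h=4.69$.

\section{Systematic Uncertainties}
Suppose that $\hat\mu_k=\mu+d_k+e_k$, where the systematic shifts $e_k$ have
mean zero and known variances $s_k$, and are independent of each other and of
all $d_l$. The statistical variances are still estimated by (\ref{cut}).
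Replace $C_k$ by $C_k+s_k$ in $V$ and $w_k$, keep $D_k$ unchanged, and define
$b$, $h$ and $q$ by the first expressions in (\ref{b})--(\ref{q}).

The three rules, the relation $\partial_kV=w_k^2$ and the identity
(\ref{cancel}) remain true. The shifts do not affect the mean of $\bar\mu_c$.
They add $\sum_ks_k\av{\hat w_k^2}$ to its variance, which is the term needed
for the new sum rule $\sum_k(\hat C_k+s_k)\hat w_k^2=\hat V$. Equations
(\ref{bias})--(\ref{est}) therefore hold with the same proof. In terms of the
statistical fractions $\rho_k=C_k/(C_k+s_k)$ one has
$D_lw_k=-\rho_l\gamma_lw_k(\delta_{kl}-w_l)$, and thus
\begin{gather*}
 b=\sum_k\rho_k\gamma_kw_k(1-w_k),\qquad
 h=\sum_k\rho_k\gamma_k^2w_k^2(1-w_k),\\
 q=\sum_{k,l}\rho_k\rho_l\gamma_k\gamma_l\,w_k^2(\delta_{kl}-w_l)^2 .
\end{gather*}
Merely inserting the total variances into $T_{jm}$, as suggested in
\cite[section 6]{sch}, omits the factors $\rho_k$. Under the present
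assumptions this leaves a bias of
$\sum_k(1-\rho_k)\gamma_kw_k(1-w_k)+O(\gamma^3)$.

\section{Summary and Conclusions}
The bias corrected average of \cite{sch}, its variance, the estimate of that
variance and the expected $\chi^2$ have been derived to the original accuracy,
for any number of measurements with unequal variances and asymmetries. One
Taylor expansion and the three first derivatives (\ref{der}) replace the table
of auxiliary expectation values. The simplification comes from writing the
bias correction as a divergence of the weights, which reduces the variance
calculation to the product rule. The same form shows how the correction has to
be modified when independent systematic errors are present.

\appendix
\section*{Appendix: The Need for a Cutoff}
The following example is not used in the proof. It shows that a convention
such as (\ref{cut}) cannot be avoided. Take two measurements with the same $a$
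and the same $\gamma\ne0$, and apply no cutoff. With $z_k=a+\gamma\xi_k/2$ one
has $\hat C_k=z_k^2-\gamma^2/8$ and
\[
 \bar\mu-\hat\mu_2
 =\frac{\hat C_2(\hat C_1-\hat C_2)}{\gamma\,(\hat C_1+\hat C_2)} .
\]
The denominator has a simple zero along the circle $z_1^2+z_2^2=\gamma^2/4$.
There the numerator equals $-2\hat C_2^2$, which vanishes at only four points.
Since the density of $(z_1,z_2)$ is continuous and positive,
$\av{|\bar\mu|}$ is infinite, however small $\gamma$ may be.

\end{document}
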